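\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cech}{\check{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\birth}{birth}
\DeclareMathOperator{\death}{death}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{Persistent homology detects curvature from any number of points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bubenik, Hull, Patel and Whittle showed that the maximum \v Cech persistence of three points determines the curvature of a surface of constant curvature. G\'omez and M\'emoli found a four-point analogue for the Vietoris--Rips complex. We extend these results to any larger number of points, to any dimension, and to variable curvature. For both complexes, the maximum degree-one persistence of $n$ points at a fixed scale is a strictly increasing, locally bi-Lipschitz function of the curvature $K$ on an explicit half-line, and it is a sharp bound for all CAT$(K)$ spaces. For the \v Cech complex we compute the maximum exactly for every $n$, in degree one and in codimension one. On an arbitrary Riemannian manifold, the maximum persistence near a point recovers both the largest sectional curvature and the scalar curvature at that point.
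\end{abstract}

\maketitle

\section{Introduction}

The bar code of a finite sample records more than the topology of the space from which it was drawn. A disk has no holes, but points in a disk enclose small holes, and the time needed to fill them depends on how the disk is curved.

Bubenik, Hull, Patel and Whittle~\cite{BHPW} made this precise for three points. Among triangles with a given birth time on a surface of constant curvature $K$, the equilateral ones die last in the \v Cech complex, and their persistence is an invertible function of $K$~\cite[Theorem 1.1]{BHPW}. G\'omez and M\'emoli~\cite{GM} solved the corresponding problem for four points and the Vietoris--Rips complex. These are the smallest configurations that can carry a loop, and they have at most one bar in degree one. In contrast, the experiments in~\cite{BHPW} use Vietoris--Rips complexes on a thousand points.

Here we prove invertibility for any number of points and for both complexes. We then treat higher degrees and manifolds whose curvature is not constant.

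\subsection{Theoretical results: constant curvature}

Let $F$ stand for the \v Cech complex $\Cech$ or the Vietoris--Rips complex $R$. Fix a scale $b>0$ and a subset $U$ of a metric space. Consider all degree-$k$ bars $[b',d)$ that contain $b$ and arise from at most $n$ points of $U$. The \emph{maximum persistence} $p^F_{n,k}(U,b)$ is the supremum of $d/b$ over these bars, or $1$ if there are none.

Let $M_K^N$ be the complete simply connected $N$-manifold of constant curvature $K$. Let $\sn_K(r)$ equal $\sin(r\sqrt K)/\sqrt K$, $r$, or $\sinh(r\sqrt{-K})/\sqrt{-K}$ when $K$ is positive, zero, or negative, respectively.

\begin{theorem}\label{thm:main}
Let $F=\Cech$ and $n\ge3$, or let $F=R$ and $n\ge4$. Fix $b>0$, and for $K<(\pi/nb)^2$ put $p_n^F(K,b)=p^F_{n,1}(M_K^2,b)$.
\begin{enumerate}
\item The function $K\mapsto p_n^F(K,b)$ is strictly increasing and locally bi-Lipschitz. In particular, it is invertible.
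\item Every CAT$(K)$ space $Y$ satisfies $p^F_{n,1}(Y,b)\le p_n^F(K,b)$. Equality holds for $Y=M_K^N$, for every $N\ge2$.
\item For the \v Cech complex the maximum is attained by a regular $n$-gon, and
\[
p_n^{\Cech}(K,b)=\frac1b\sn_K^{-1}\left(\frac{\sn_K(b)}{\sin(\pi/n)}\right).
\]
\end{enumerate}
\end{theorem}

The case $F=\Cech$, $n=3$, $N=2$ is the result of~\cite{BHPW}, on the same range of $K$. As in the proof given there, the denominator $b$ is held fixed. Requiring the bars to be born exactly at $b$ gives the same maximum (Remark~\ref{rem:birth}).

In higher degrees the regular polygon is replaced by an optimal covering of a sphere. Let $\theta_{n,k}$ be the least angular radius for which $n$ equal closed caps cover the unit sphere $S^k$. Then $\theta_{n,1}=\pi/n$, and $\theta_{n,k}<\pi/2$ when $n\ge k+2$.

\begin{theorem}\label{thm:voids}
Let $k\ge1$, $n\ge k+2$ and $b>0$. For $K<(\theta_{n,k}/b)^2$,
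\[
p^{\Cech}_{n,k}(M_K^{k+1},b)=\frac1b\sn_K^{-1}\left(\frac{\sn_K(b)}{\sin\theta_{n,k}}\right).
\]
This is a smooth function of $K$ with positive derivative, and so it is invertible.
\end{theorem}

\subsection{Theoretical results: variable curvature}

Let $M$ be a smooth complete Riemannian manifold of dimension $N\ge2$. For a subspace $V\subset T_xM$ with orthonormal basis $e_1,\dots,e_m$, $m\ge2$, put
\[
\bar K(V)=\frac1{m(m-1)}\sum_{i\ne j}\sec(e_i,e_j),
\qquad
\kappa_m(x)=\max_{\dim V=m}\bar K(V).
\]
Thus $\kappa_2(x)$ is the largest sectional curvature at $x$, and $N(N-1)\kappa_N(x)$ is the scalar curvature. We write $B_r(x)$ for the closed ball of radius $r$ about $x$.

\begin{theorem}\label{thm:variable}
Let $x\in M$ and let $b\to0$.
\begin{enumerate}
\item Let $F$ and $n$ be as in Theorem~\ref{thm:main}. For small $b$ there is a unique $K(b)<(\pi/nb)^2$ with $p^F_{n,1}(B_{nb}(x),b)=p_n^F(K(b),b)$, and
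\[
K(b)=\kappa_2(x)+O(b).
\]
\item Let $1\le k\le N-1$ and $n=k+2$. Then
\[
p^{\Cech}_{n,k}(B_{nb}(x),b)=\frac{k+1}{\sqrt{k(k+2)}}\left(1+\frac{\kappa_{k+1}(x)}{6k(k+2)}\,b^2\right)+O(b^3).
\]
\end{enumerate}
\end{theorem}

So short bars recover the Gaussian curvature at each point of any surface. In dimension $N$, short bars in degree $N-1$ recover the scalar curvature.

\subsection{Consequences and scope}

No measure enters these statements. As a result, repeated samples of a fixed size determine a constant curvature even when the sampling density is unknown (Corollary~\ref{cor:sampling}). We do not claim a rate for this estimate.

We do not obtain a formula for $p_n^R(K,b)$ when $n\ge5$, and regular polygons need not be optimal there (Remark~\ref{rem:hexagon}). Our proof of invertibility works without identifying the optimal configurations. We also leave open the exact \v Cech maximum in degrees $2\le k\le N-2$, and we do not study the Vietoris--Rips complex above degree one.

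\subsection{Related work}

The result of G\'omez and M\'emoli~\cite[Theorem 5.19]{GM} uses Ptolemy's inequality to describe, at all scales, the Vietoris--Rips bars $[b,d)$ of four points in $M_K^2$. They satisfy the sharp bound $\sn_K(d/2)\le\sqrt2\sn_K(b/2)$. Curvature conditions based on the intersection of three balls are studied in~\cite{BHJKS,JJ}.

For $n$ points in Euclidean space, the maximum persistence appears as a constant in the limit theorems of Hirsch, Lundbye and Otto~\cite{HLO}. Bobrowski and \v Skraba~\cite[Proposition 4.3]{BS} proved that efficient coverings of a round sphere are asymptotically optimal as $n\to\infty$, for the Euclidean \v Cech complex with $\mathbb Z/2$ coefficients in any codimension. Theorem~\ref{thm:voids} uses configurations of the same kind. It is confined to codimension one, but it is exact for each $n$ and holds in curved spaces.

Veronelli~\cite{V} recovered scalar curvature from the largest average distance between $N+1$ points of a small ball. Like Theorem~\ref{thm:variable}(b), that result rests on the analysis of nearly regular simplices. Our tools include Reshetnyak's majorization theorem~\cite{Re} and the collapse of dominated edges~\cite{BP}. For conformal changes of spaces with an upper curvature bound, see~\cite{LS}.

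\section{Background}

This section fixes notation and states the results that we use. General references for the geometry are~\cite{AKP,BH}. The distance between $x$ and $y$ is written $|xy|$.

\subsection{Filtered complexes and persistent homology}

Let $Y$ be a metric space and $X=(x_1,\dots,x_n)\in Y^n$. A nonempty set $\sigma\subset\{1,\dots,n\}$ has \emph{radius} $\inf_{y\in Y}\max_{i\in\sigma}|yx_i|$ and \emph{diameter} $\max_{i,j\in\sigma}|x_ix_j|$. The complex $\Cech_t(X)$ consists of the sets of radius at most $t$, and $R_t(X)$ of those of diameter at most $t$. Points may be repeated, which does not affect homology.

Homology has coefficients in any fixed field. Let $d_k(X,b)$ be the least $t\ge b$ for which $H_k(F_b(X))\to H_k(F_t(X))$ is zero. This is the latest death of a bar containing $b$, if there is one. Hence for $U\subset Y$,
\[
p^F_{n,k}(U,b)=\sup_{X\in U^n}d_k(X,b)/b.
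\]

\subsection{Geometries of constant curvature}

Put $r_K=\pi/(2\sqrt K)$ if $K>0$ and $r_K=\infty$ otherwise. The function $\sn_K$ is increasing on $[0,r_K)$, and $\sn_K^{-1}$ denotes its inverse there.

In $M_K^N$, closed balls of radius less than $r_K$ are strictly convex. A finite subset of such a ball has a unique smallest enclosing ball, whose center lies in its convex hull. A closed curve of length $\ell<4r_K$ lies in a ball of radius $\ell/4$. The law of sines says that $\sin\alpha/\sn_K(a)$ is the same for the three sides $a$ of a triangle, where $\alpha$ is the opposite angle.

\subsection{Upper curvature bounds}

A metric space is \emph{CAT$(K)$} if points at distance less than $2r_K$ are joined by geodesics, and geodesic triangles of perimeter less than $4r_K$ are no thicker than their comparison triangles in $M_K^2$. Each $M_K^N$ is CAT$(K)$.

\begin{theorem}[Reshetnyak~\cite{Re}; see also~\cite{AKP}]\label{thm:resh}
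Let $\alpha$ be a closed unit-speed curve of length less than $4r_K$ in a CAT$(K)$ space $Y$. There are a compact convex set $D\subset M_K^2$, possibly degenerate, a closed unit-speed curve $\tilde\alpha$ running around its boundary, and a $1$-Lipschitz map $f\colon D\to Y$ with $f\circ\tilde\alpha=\alpha$.
\end{theorem}

\begin{lemma}\label{lem:cat}
Let $f$ be a smooth function with positive definite Hessian on a Riemannian manifold of sectional curvature at most $K$. If $B=\{f\le c\}$ is compact and connected, then $B$ is CAT$(K)$ in its length metric.
\end{lemma}

\begin{proof}
The set $B$ is locally convex, so it is locally CAT$(K)$~\cite[II.1A.6]{BH} and its local geodesics are Riemannian geodesics. A compact, locally CAT$(K)$ geodesic space that is not CAT$(K)$ contains an isometrically embedded circle~\cite[II.4.16]{BH}. The function $f$ would be strictly convex along this circle, which is impossible.
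\end{proof}

\subsection{Small configurations in a Riemannian manifold}\label{sec:small}

For $v,w\in T_zM$ put $Q(v,w)=\frac13\sec(v,w)|v\wedge w|^2$. This is a quadratic form in each argument. The standard expansion in normal coordinates (see~\cite{Br}) is
\begin{equation}\label{eq:distance}
|\exp_z(v)\exp_z(w)|^2=|v-w|^2-Q(v,w)+O\big((|v|+|w|)^5\big),
\end{equation}
uniformly for $z$ in a compact set.

On small balls, squared distance functions are strictly convex. Their first variation gives the following \emph{center criterion} for points in a small ball. The point $z$ is the center of the smallest ball enclosing the points $\exp_z(v_i)$ if and only if $0$ lies in the convex hull of the longest of the vectors $v_i$.

\section{Persistence of voids}

In this section we prove Theorem~\ref{thm:voids}. Let $X$ consist of $n$ points of $M_K^{k+1}$, and write $X^t=\bigcup_iB_t(x_i)$ and $\theta=\theta_{n,k}$.

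\subsection{Voids and their persistent homology}

Let $\Sigma$ be $M_K^{k+1}$ if $K>0$, and its one-point compactification otherwise. In both cases $\Sigma$ is a topological sphere.

\begin{lemma}\label{lem:duality}
Let $b\le t<r_K$. Then $d_k(X,b)>t$ if and only if two points of $\Sigma\setminus X^t$ lie in different components of $\Sigma\setminus X^b$.
\end{lemma}

\begin{proof}
The balls are convex, so the functorial nerve theorem~\cite{BKRR} identifies the map $H_k(\Cech_b(X))\to H_k(\Cech_t(X))$ with $H_k(X^b)\to H_k(X^t)$. By Alexander duality, its dual is $\tilde H_0(\Sigma\setminus X^t)\to\tilde H_0(\Sigma\setminus X^b)$.
\end{proof}

For $b<t<r_K$, define $\psi\in(0,\pi/2)$ by
\[
\sin\psi=\sn_K(b)/\sn_K(t).
\]

\begin{lemma}\label{lem:shadow}
If $\sn_K|zx|\ge\sn_K(t)$, then $\angle xzy\le\psi$ for all $y\in B_b(x)$.
\end{lemma}

\begin{proof}
The ball contains neither $z$ nor, if $K>0$, its antipode. So the angle is continuous on the ball, and it vanishes at $y=x$. By the law of sines, its sine is at most $\sn_K|xy|/\sn_K|zx|\le\sin\psi<1$. The ball is connected, so the angle never exceeds $\psi$.
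\end{proof}

\subsection{The most persistent voids}

\begin{proposition}\label{prop:upper}
If $b<t<r_K$ and $d_k(X,b)>t$, then $\psi\ge\theta$.
\end{proposition}

\begin{proof}
Let $z,z'$ be the two points given by Lemma~\ref{lem:duality}.

First let $K\le0$. One of the points, say $z$, lies in a bounded component of the complement of $X^b$. So every ray from $z$ meets some $B_b(x_i)$. By Lemma~\ref{lem:shadow}, the sphere of directions at $z$ is covered by $n$ caps of radius $\psi$.

Now let $K>0$. Rescale so that $\Sigma$ is the unit sphere of $\R^{k+2}$. A ball near $-z$ may subtend a large angle at $z$, so we first fold the sphere in half. Write $|zz'|=2s$, and let $W$ be the closed hemisphere of points at least as close to $z$ as to $z'$. Let $y^*$ denote the reflection of $y$ in $\partial W$. Let $\bar x_i$ be whichever of $x_i,x_i^*$ lies in $W$, and put $S_i=B_b(\bar x_i)\cap W$.

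For $y\in W$ we have $|y\bar x_i|=\min(|yx_i|,|y^*x_i|)$. In particular $|z\bar x_i|>t$. Also, every path in $W$ from $z$ to $\partial W$ meets some $S_i$, since otherwise the path and its reflection would join $z$ to $z'$ outside $X^b$. Let $\Pi$ be the orthogonal projection onto $z^\perp$. The sets $S_i$ avoid $\pm z$, and so the compact sets
\[
A_i=\{\Pi y/|\Pi y| : y\in S_i\}
\]
cover the unit sphere of $z^\perp$. It suffices to show that each $A_i$ lies in a cap of radius $\psi$.

If $|z\bar x_i|\le\pi-t$, this follows from Lemma~\ref{lem:shadow}. So suppose that $|z\bar x_i|>\pi-t$. All of $W$ is within distance $\pi-s$ of $z$, and hence $s<t$.

The short arc from $z$ to $z'$ meets some $B_b(x_l)$, at a point $q=\lambda z+\lambda'z'$ with $\lambda,\lambda'\ge0$. Taking the inner product of $q$ with the midpoint of the arc gives $(\lambda+\lambda')\cos s\le1$. Thus $\cos b\le\langle q,x_l\rangle\le\cos t/\cos s$, and
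\begin{equation}\label{eq:s}
\tan^2s\ge\frac{\cos^2b-\cos^2t}{\cos^2t}=\tan^2t\,\cos^2\psi.
\end{equation}

We claim that $|w|\ge\cos\psi$ for every $w$ in the convex hull of $A_i$. After reweighting, we may write $w=\Pi y/\sum_j\nu_j|\Pi y_j|$, where $y=\sum_j\nu_jy_j\in\R^{k+2}$ is a convex combination of points $y_j\in S_i$. Put $\beta=-\langle y,z\rangle$. By concavity of $u\mapsto\sqrt{1-u^2}$ and the definition of $S_i$,
\[
|w|\ge\frac{|\Pi y|}{\sqrt{1-\beta^2}},\qquad\langle y,\bar x_i\rangle\ge\cos b.
\]
There are three cases.

If $\beta\le0$, then since $\langle\bar x_i,z\rangle<0$ we have $|w|\ge|\Pi y|\ge\langle y,\bar x_i\rangle\ge\cos b\ge\cos\psi$.

If $0\le\beta\le\cos t$, then $|y|\ge\cos b$ gives
\[
|w|^2\ge\frac{\cos^2b-\beta^2}{1-\beta^2}=1-\frac{\sin^2b}{1-\beta^2}\ge\cos^2\psi.
\]

If $\beta\ge\cos t$, note that the pole of $W$ is $z\sin s+e\cos s$ for a unit vector $e\perp z$. Its inner product with $y$ is nonnegative, so $|\Pi y|\ge\beta\tan s$. By~\eqref{eq:s}, $|w|\ge\tan s\cot t\ge\cos\psi$.

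This proves the claim. Let $w_0$ be the point of the convex hull nearest to the origin. Every $u\in A_i$ satisfies $\langle u,w_0/|w_0|\rangle\ge|w_0|\ge\cos\psi$, so $A_i$ lies in a cap of radius $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:voids}]
Since $K<(\theta/b)^2$, there is a unique $d\in(b,r_K)$ with $\sn_K(d)\sin\theta=\sn_K(b)$. For $d<t<r_K$ we have $\psi<\theta$. So Proposition~\ref{prop:upper} gives $d_k(X,b)\le d$ for all $X$.

For the reverse inequality, fix a point $z$. Choose unit vectors $u_1,\dots,u_n$ at $z$ whose caps of radius $\theta$ cover all directions, and put $x_i=\exp_z(du_i)$. A right triangle with hypotenuse $d$ and angle $\theta$ has opposite leg $b$. Let $h\in(0,d)$ be its adjacent leg. Then $|x_i\exp_z(hu)|\le b$ whenever $u$ is a unit vector with $\angle(u,u_i)\le\theta$. Hence $X^b$ contains the sphere of radius $h$ about $z$. This sphere separates $z$ from its antipode or from infinity, and for $t<d$ neither of the separated points lies in $X^t$. Lemma~\ref{lem:duality} gives $d_k(X,b)\ge d$.

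Finally, $\sn_K(r)=r\prod_{j\ge1}(1-Kr^2/(j\pi)^2)$. By the implicit function theorem, $d$ is smooth in $K$ and
\[
\frac{\sn_K'(d)}{\sn_K(d)}\,\frac{\partial d}{\partial K}
=\sum_{j\ge1}\left(\frac{d^2}{j^2\pi^2-Kd^2}-\frac{b^2}{j^2\pi^2-Kb^2}\right)>0.\qedhere
\]
\end{proof}

\begin{remark}
The range of $K$ cannot be replaced by a larger open interval on which the function increases. Any $k+2$ points of $S^{k+1}$ lie in a closed hemisphere, so the maximum persistence is always at most $\max(1,r_K/b)$. For $K>(\theta/b)^2$ this is less than $\pi/(2\theta)$, which is the limit of our formula as $K\uparrow(\theta/b)^2$.
\end{remark}

\section{Persistence of polygons}

We now prove Theorem~\ref{thm:main}. Let $F$ and $n$ be as in that theorem. Rescaling the metric shows that $p_n^F(K,b)=P(Kb^2)$, where $P(K)=p_n^F(K,1)$ is defined on $I=(-\infty,\pi^2/n^2)$.

\subsection{Polygons and their persistent homology}

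We regard $X=(x_1,\dots,x_n)$ as a \emph{polygon} by attaching to it the cycle
\[
\gamma=[1,2]+[2,3]+\dots+[n,1].
\]
Let $\birth(X)$ be the least $t$ for which $\gamma$ lies in $F_t(X)$, and let $\death(X)$ be the least $t$ for which it is a boundary there. Both are continuous in $X$. When $F=R$, they are continuous, nondecreasing functions of the pairwise distances, homogeneous of degree one.

\begin{lemma}\label{lem:polygon}
If $\birth(X)\le b$, then $\death(X)\le d_1(X,b)$. Conversely, if $d_1(X,b)>b$, then there is an $n$-gon $X'$, with vertices among the points of $X$, such that $\birth(X')\le b$ and $\death(X')\ge d_1(X,b)$.
\end{lemma}

\begin{proof}
The first statement follows from the definitions. For the second, $H_1(F_b(X))$ is spanned by finitely many simple cycles. One of them, with vertices $i_1,\dots,i_m$, is not a boundary before time $d_1(X,b)$. Put $x_j'=x_{i_{\min(j,m)}}$ for $1\le j\le n$. The vertex map $j\mapsto i_{\min(j,m)}$ is simplicial from $F_t(X')$ to $F_t(X)$ for all $t$, and it carries $\gamma$ to the chosen cycle.
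\end{proof}

\subsection{The most persistent polygons}

\begin{theorem}\label{thm:comparison}
Let $K<(\pi/nb)^2$ and let $Y$ be CAT$(K)$. Then $p^F_{n,1}(Y,b)\le p_n^F(K,b)$, with equality for $Y=M_K^N$, $N\ge2$.
\end{theorem}

\begin{proof}
Let $X$ be a polygon in $Y$ with $\birth(X)\le b$. Joining consecutive vertices by geodesics gives a closed curve of length at most $2nb<4r_K$. Theorem~\ref{thm:resh} gives a convex set $D\subset M_K^2$, a $1$-Lipschitz map $f\colon D\to Y$, and a polygon $\tilde X$ in $D$ with $f(\tilde x_i)=x_i$ and $|\tilde x_i\tilde x_{i+1}|\le|x_ix_{i+1}|$. So $\birth(\tilde X)\le b$.

The map $f$ does not increase diameters. It does not increase radii either. Indeed, $\tilde X$ lies in a ball of radius less than $r_K$, so the smallest ball enclosing any of its subsets has its center in $D$. Thus $F_t(\tilde X)\subset F_t(X)$ for all $t$, and $\death(X)\le\death(\tilde X)$. The inequality now follows from Lemma~\ref{lem:polygon}.

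For equality, place $M_K^2$ in $M_K^N$ as a totally geodesic surface. A polygon of birth at most $b$ has the same diameters and radii in both spaces, because the centers lie in its convex hull.
\end{proof}

For the \v Cech complex, the case $k=1$ of Theorem~\ref{thm:voids} shows that regular polygons are optimal. This fails for the Vietoris--Rips complex.

\begin{remark}\label{rem:hexagon}
The regular Euclidean hexagon with unit sides has Vietoris--Rips death $\sqrt3$. Let $\ell=(1+\sqrt7)/2>\sqrt3$. The convex hexagon with vertices $(\pm\ell/2,\pm1/2)$ and $(0,\pm\ell/2)$ also has unit sides. No set of its vertices with diameter less than $\ell$ has the origin in its convex hull. Since $\gamma$ winds once around the origin, its death is at least $\ell$.
\end{remark}

\subsection{Vietoris--Rips persistence as a function of curvature}

Let $F=R$. Fix $K_0\in I$ and a compact interval $J\subset I$ with $K_0$ in its interior. Let $B$ and $B'$ be the closed disks of radii $n/2$ and $n/4$ about the origin of the plane. In polar coordinates put
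\[
g_K=dr^2+\sn_K(r)^2\,d\vartheta^2.
\]
For $K\in J$ we have $n/2<r_K$, so $(B,g_K)$ is a convex ball in $M_K^2$. Every polygon in $M_K^2$ of birth at most $1$ is congruent to one in $(B',g_K)$. The regular quadrilateral with unit sides has diagonals longer than $1$, so $P(K)>1$. By Lemma~\ref{lem:polygon} and compactness, $P(K)$ is the death of some polygon in $(B',g_K)$ of birth at most $1$. We call such a polygon \emph{optimal}. Note that
\begin{equation}\label{eq:range}
1<P(K)\le n/2<r_K.
\end{equation}

\begin{lemma}\label{lem:lipschitz}
The function $P$ is Lipschitz on $J$.
\end{lemma}

\begin{proof}
For $K\in J$ and $0<r\le n/2$, the quantity $r\sn_K'(r)/\sn_K(r)$ lies between two positive constants, and $\partial_K\log\sn_K(r)$ is bounded. So there are $c,C>0$ such that, for $\eta\ge0$ and $K,K'\in J$, the map
\[
h_\eta\colon(B,g_K)\to(B,g_{K'}),\qquad(r,\vartheta)\mapsto(e^{-\eta}r,\vartheta),
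\]
multiplies lengths by factors between $e^{-C\eta-C|K-K'|}$ and $e^{-c\eta+C|K-K'|}$. Its domain and image are convex, so the same holds for distances. Take $\eta=C|K-K'|/c$ and apply $h_\eta$ to an optimal polygon. The image has birth at most $1$, and so $P(K')\ge e^{-C'|K-K'|}P(K)$ for a constant $C'$. Exchanging $K$ and $K'$ completes the proof.
\end{proof}

For the lower bound on the growth of $P$, we enlarge the metric away from the sides of an optimal polygon. This costs a little curvature and lengthens the diagonals that determine the death. Theorem~\ref{thm:comparison} then returns us to constant curvature. Diagonals that pass through a vertex may not get longer, but we will see that they play no role.

\begin{theorem}\label{thm:increasing}
There is $c_0>0$ such that $P(K')-P(K)\ge c_0(K'-K)$ for all $K<K'$ sufficiently close to $K_0$.
\end{theorem}

\begin{proof}
Suppose not. Then there are $K_j<K_j'$ in $J$, both converging to $K_0$, with
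\begin{equation}\label{eq:contrary}
P(K_j')-P(K_j)<(K_j'-K_j)/j.
\end{equation}
Let $X^j$ be an optimal polygon in $(B',g_{K_j})$, with death $d_j=P(K_j)$. After passing to a subsequence, $X^j$ converges to a polygon $X$ in $(B',g_{K_0})$ with sides of length at most $1$. By Lemma~\ref{lem:lipschitz}, $d_j\to d=P(K_0)$. Distances and segments between points of $X$ refer to $g_{K_0}$. Write $\rho_j(i,l)$ for the $g_{K_j}$-distance between $x_i^j$ and $x_l^j$.

Call a pair $\{i,l\}$ \emph{critical} if $|x_ix_l|=d$. Call a critical pair \emph{blocked} if some vertex of $X$ lies in the interior of the segment $\overline{x_ix_l}$, and \emph{free} otherwise.

\smallskip
\emph{Step 1: changing the metric.}
Let $\Gamma$ be the union of the sides of $X$. Suppose that a side meets the segment of a critical pair in more than one point. Then the two are collinear and overlap. The side has length at most $1<d$, so one of its endpoints is interior to the segment, and the pair is blocked. Therefore the segment of a free pair meets $\Gamma$ in a finite set.

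Choose a smooth function $\phi\ge0$, compactly supported in $\operatorname{int}B\setminus\Gamma$, which is positive somewhere on the segment of each free pair. There is $C>0$ such that, for $K\in J$ and $0\le\eps\le1$, the curvature of $e^{2\eps\phi}g_K$ satisfies
\[
e^{-2\eps\phi}(K-\eps\Delta_{g_K}\phi)\le K+C\eps.
\]
Put $\eps_j=(K_j'-K_j)/C$ and $\hat g_j=e^{2\eps_j\phi}g_{K_j}$. From now on $j$ is large.

The metrics $\hat g_j$ converge smoothly to $g_{K_0}$ near $B$, so $r^2$ has positive definite $\hat g_j$-Hessian near $B$. By Lemma~\ref{lem:cat}, $(B,\hat g_j)$ is CAT$(K_j')$. Let $\hat X^j$ denote $X^j$ regarded as a polygon in this space, with distances $\hat\rho_j(i,l)$. The $g_{K_j}$-sides of $X^j$ converge to those of $X$, so they avoid the support of $\phi$. Thus $\birth(\hat X^j)\le1$.

\smallskip
\emph{Step 2: free pairs get longer.}
Let $\{i,l\}$ be free, and let $\alpha_j$ be a shortest $\hat g_j$-path in $B$ from $x_i^j$ to $x_l^j$. By the Arzel\`a--Ascoli theorem and the uniqueness of geodesics in $(B,g_{K_0})$, these paths converge uniformly to $\overline{x_ix_l}$. Hence $\int_{\alpha_j}\phi\,ds\ge c$, where $ds$ is $g_{K_j}$-arclength and $c>0$ is independent of $j$ and of the pair. So
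\begin{equation}\label{eq:gain}
\hat\rho_j(i,l)=\int_{\alpha_j}e^{\eps_j\phi}\,ds\ge\rho_j(i,l)+c\eps_j.
\end{equation}

\smallskip
\emph{Step 3: blocked pairs do not fill the cycle.}
Let $L$ be the flag complex whose edges are the pairs with $\rho_j(i,l)<d_j$. Then $\gamma$ lies in $L$ and is not a boundary there. Let $L^+$ be the flag complex obtained by adding all blocked pairs as edges. Since $j$ is large, every pair with $|x_ix_l|<d$ is an edge of $L$, and every edge of $L^+$ has $|x_ix_l|\le d$.

We remove the edges of $L^+$ not in $L$ one at a time. Let $\{i,l\}$ be such an edge, with $x_m$ interior to $\overline{x_ix_l}$. Then $m$ is adjacent in $L$ to $i$ and $l$. Let $q\ne m$ be any common neighbor of $i$ and $l$ in $L^+$. The ball $B_d(x_q)$ contains $x_i$ and $x_l$, and it is strictly convex by~\eqref{eq:range}. So $|x_qx_m|<d$, and $m$ is adjacent in $L$ to $q$.

Thus, at every stage, the link of $\{i,l\}$ is a cone with apex $m$. Deleting the simplices that contain $\{i,l\}$ is therefore a collapse, and it leaves a flag complex. Hence $L^+$ collapses to $L$, and $\gamma$ is not a boundary in $L^+$.

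\smallskip
\emph{Step 4: conclusion.}
Let $t<d_j+c\eps_j$ and let $\{i,l\}$ be an edge of $R_t(\hat X^j)$. Since $\hat\rho_j\ge\rho_j$ and $j$ is large, $|x_ix_l|\le d$. If the pair is not critical, or is blocked, then it is an edge of $L^+$. If it is free, then~\eqref{eq:gain} gives $\rho_j(i,l)<d_j$, so it is an edge of $L$. Hence $R_t(\hat X^j)\subset L^+$, and $\gamma$ is not a boundary at time $t$. By Theorem~\ref{thm:comparison} and Lemma~\ref{lem:polygon},
\[
P(K_j')\ge\death(\hat X^j)\ge d_j+c\eps_j=P(K_j)+\frac cC(K_j'-K_j).
\]
This contradicts~\eqref{eq:contrary} for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) is Theorem~\ref{thm:comparison}. Part (c) and the \v Cech case of (a) follow from Theorem~\ref{thm:voids} and its proof, with $k=1$. Since $K_0\in I$ was arbitrary, Lemma~\ref{lem:lipschitz} and Theorem~\ref{thm:increasing} give the Vietoris--Rips case of (a).
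\end{proof}

\begin{remark}\label{rem:birth}
A bar attaining $p_n^F(K,b)$ is born exactly at $b$. For $F=\Cech$ this holds because the maximum death is strictly increasing in $b$. For $F=R$ and $b=1$, an earlier birth would give, by Lemma~\ref{lem:polygon}, an optimal polygon of birth less than $1$. Applying $h_\eta^{-1}$ with $K'=K$ and small $\eta>0$ would increase its death while keeping its birth below $1$.
\end{remark}

\section{Recovering curvature from persistence}

In this section we prove Theorem~\ref{thm:variable} and then consider random samples. Implied constants may depend on $M$, $x$ and $n$. Each $\kappa_m$ is locally Lipschitz, being locally the maximum of a compact smooth family of functions.

\subsection{Sectional curvature}

\begin{proof}[Proof of Theorem~\ref{thm:variable}(a)]
Write $\kappa=\kappa_2(x)$ and $p=p^F_{n,1}(B_{nb}(x),b)$. The function $P$ is strictly increasing, and bi-Lipschitz near $0$. So it suffices to show that $p=P(\kappa b^2)+O(b^3)$.

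For small $b$, the ball $B_{2nb}(x)$ is convex, and by Lemma~\ref{lem:cat} it is CAT$(\kappa+Cb)$ for a constant $C$. It contains the center of the smallest ball enclosing any finite subset of $B_{nb}(x)$. Hence both complexes may be computed inside it. Theorem~\ref{thm:comparison} gives
\[
p\le P(\kappa b^2+Cb^3)\le P(\kappa b^2)+O(b^3).
\]

For the lower bound put $b_0=b(1-Ab^3)$, where $A$ is a constant to be chosen. Take a polygon in $M_\kappa^2$ with birth at most $b_0$ and death $d=b_0P(\kappa b_0^2)$. Write its vertices as $\exp_o(v_i)$ with $|v_i|\le nb$. In the \v Cech case, take it to be regular with center $o$, so that $|v_i|=d$. Identify $T_oM_\kappa^2$ isometrically with a plane $V\subset T_xM$ of sectional curvature $\kappa$, and put $x_i=\exp_x(v_i)$.

By~\eqref{eq:distance}, applied in both spaces, corresponding squared distances differ by $O(b^5)$, with a constant independent of $A$. Since $b_0^2\le b^2-Ab^5$ for small $b$, we may fix $A$ so that $\birth(X)\le b$.

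If $F=R$, the same comparison gives $\death(X)^2\ge d^2-O(b^5)$. If $F=\Cech$, the center criterion shows that $\sigma$ has radius $d$ whenever $0$ lies in the convex hull of $\{v_i:i\in\sigma\}$. So for $t<d$ the affine extension of $i\mapsto v_i$ maps $\Cech_t(X)$ into $V\setminus\{0\}$. The image of $\gamma$ winds once around $0$, and hence $\death(X)\ge d$. In both cases $p\ge d/b-O(b^3)\ge P(\kappa b^2)-O(b^3)$.
\end{proof}

\subsection{Scalar and intermediate curvatures}

Put $m=k+1\ge2$. A configuration of $m+1$ points has at most one \v Cech bar in degree $k$. It is born at the largest radius of a facet and dies at the radius of the whole configuration.

Let $u_0,\dots,u_m$ be unit vectors in an $m$-dimensional subspace $V\subset T_zM$, forming a simplex with $0$ in its interior. Write $0=\sum_j\lambda_ju_j$ with $\lambda_j>0$ and $\sum_j\lambda_j=1$. Let the facet opposite $u_j$ have outer unit normal $\nu_j\in V$, and let $h_j$ be the distance from $0$ to its hyperplane. Put
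\[
c_j=-\langle u_j,\nu_j\rangle=1-\tfrac12|u_j+\nu_j|^2.
\]
Taking the inner product of $\sum_i\lambda_iu_i=0$ with $\nu_j$ gives
\begin{equation}\label{eq:lambda}
(1-\lambda_j)h_j=\lambda_jc_j,\qquad\text{and so}\qquad
\lambda_j=\frac{h_j}{h_j+c_j}\ge\frac{h_j}{h_j+1}.
\end{equation}

\begin{lemma}\label{lem:facet}
Let $z$ be near $x$, let $d\to0$, and suppose that $\langle u_i,u_j\rangle=-1/m+O(d)$ for $i\ne j$. Let $r_j$ be the radius of $\{\exp_z(du_i):i\ne j\}$, and put $A_j=m^{-3}\sum_iQ(u_i,u_j)$. Then
\[
\frac{r_j^2}{d^2}=1-h_j^2-d^2A_j+O(d^3),
\qquad
\frac1{m+1}\sum_jA_j=\frac{m^2-1}{3m^4}\bar K(V)+O(d).
\]
\end{lemma}

\begin{proof}
The $u_i$ are within $O(d)$ of the vertices of a regular simplex inscribed in the unit sphere of $V$. Hence $\sum_iu_i\otimes u_i=\frac{m+1}m\,\mathrm{Id}_V+O(d)$. Since $Q$ is quadratic in each argument, the second formula follows.

Fix $j$, let $i$ range over the other indices, and put $f=h_j\nu_j=-u_j/m+O(d)$. Then $|u_i-f|^2=1-h_j^2$, and $f$ has barycentric coordinates $\mu_i=1/m+O(d)$ in the facet. Put $S=\sum_i\mu_iQ(u_i,f)=A_j+O(d)$. The center of the smallest enclosing ball is within $2d$ of $z$. So by~\eqref{eq:distance},
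\[
\frac{r_j^2}{d^2}=\min_{y\in T_zM,\ |y|\le2}\ \max_iE_i(y)+O(d^3),\qquad E_i(y)=|u_i-y|^2-d^2Q(u_i,y).
\]
For all such $y$ and a constant $C$,
\[
\sum_i\mu_iE_i(y)\ge1-h_j^2+|y-f|^2-d^2S-Cd^2|y-f|\ge1-h_j^2-d^2S-O(d^4).
\]
For the opposite bound, consider the equations $2\langle u_i-f,e\rangle=S-Q(u_i,f)$ for a vector $e$. Up to scale, the only linear relation among the $u_i-f$ has coefficients $\mu_i$, and the right-hand sides satisfy it. So there is a solution, which may be taken bounded because the facet is nearly regular. Then $E_i(f+d^2e)=1-h_j^2-d^2S+O(d^4)$ for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variable}(b)]
Write $\kappa=\kappa_m(x)$ and
\[
\Phi(d)=1-\frac1{m^2}-\frac{m^2-1}{3m^4}\kappa d^2.
\]
For $b\le d\le nb$, the relation $b^2/d^2=\Phi(d)+O(b^3)$ is equivalent to
\begin{equation}\label{eq:expansion}
\frac db=\frac m{\sqrt{m^2-1}}\left(1+\frac{\kappa b^2}{6(m^2-1)}\right)+O(b^3),
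\end{equation}
and the right-hand side is the expression in the theorem.

\smallskip
\emph{Lower bound.}
Take $z=x$ and $V$ with $\bar K(V)=\kappa$. Start with a regular simplex $(u_j^*)$ inscribed in the unit sphere of $V$. Let $A_j^*$ be its coefficients from Lemma~\ref{lem:facet}, and let $\bar A$ be their mean. We perturb the simplex to equalize the radii of its facets.

Let $a>0$ be the derivative of $\lambda^2/(1-\lambda)^2$ at $\lambda=1/(m+1)$, and put
\[
\lambda_j=\frac1{m+1}-\frac{d^2}a(A_j^*-\bar A).
\]
These numbers sum to $1$. The map $(u_j)\mapsto\sum_ju_j$ from tuples of unit vectors in $V$ to $V$ is a submersion at $(u_j^*)$, because $u_0^*$ and $u_1^*$ are not parallel. By the implicit function theorem there are unit vectors $u_j=u_j^*+O(d^2)$ with $\sum_j\lambda_ju_j=0$.

For these vectors $u_j+\nu_j=O(d^2)$, so $c_j=1+O(d^4)$. Then~\eqref{eq:lambda} gives $h_j^2=m^{-2}-d^2(A_j^*-\bar A)+O(d^4)$. By Lemma~\ref{lem:facet}, $r_j^2/d^2=\Phi(d)+O(d^3)$ for every $j$. By the center criterion, the whole configuration $\{\exp_x(du_j)\}$ has radius $d$. We may therefore choose $d$ satisfying~\eqref{eq:expansion} so that all $r_j\le b$. This proves the lower bound.

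\smallskip
\emph{Upper bound.}
Consider $m+1$ points of $B_{nb}(x)$ whose bar contains $b$ and dies at $d$, so that $b<d\le nb$. In view of the lower bound, we may assume that $b^2/d^2\le1-m^{-2}+O(b^2)$.

Let $z\in B_{2nb}(x)$ be the center of the smallest enclosing ball, and write the points as $\exp_z(du_j)$. Every proper subset has radius less than $d$. By the center criterion, all $u_j$ are unit vectors, and $0$ lies in their convex hull but in that of no proper subset. So they form a simplex with $0$ in its interior, in an $m$-dimensional subspace $V$.

If $h_j$ is minimal, then $h_j\nu_j$ lies in the corresponding facet, whose Euclidean radius is therefore $(1-h_j^2)^{1/2}$. By~\eqref{eq:distance}, $1-h_j^2\le b^2/d^2+O(b^2)$. Hence $h_j\ge1/m-O(b^2)$ for all $j$, and~\eqref{eq:lambda} gives
\[
\lambda_j\ge\frac{h_j}{h_j+1}\ge\frac1{m+1}-O(b^2).
\]
Since $\sum_j\lambda_j=1$, both $\lambda_j$ and $h_j/(h_j+1)$ equal $1/(m+1)+O(b^2)$. So $h_j=1/m+O(b^2)$ and $c_j=1+O(b^2)$. It follows that $\nu_j=-u_j+O(b)$, and thus $\langle u_i,u_j\rangle=-1/m+O(b)$ for $i\ne j$. So Lemma~\ref{lem:facet} applies.

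Expanding $\sum_jh_j/(h_j+1)\le1$ about $h_j=1/m$ gives $\sum_j(h_j-1/m)\le O(b^4)$. Hence the mean of the $h_j^2$ is at most $m^{-2}+O(b^4)$. Also $\bar K(V)\le\kappa_m(z)\le\kappa+O(b)$. Averaging Lemma~\ref{lem:facet} over $j$, and using $r_j\le b$, we obtain $b^2/d^2\ge\Phi(d)-O(b^3)$. This is the required upper bound on $d/b$.
\end{proof}

\subsection{Random samples}

\begin{corollary}\label{cor:sampling}
Let $F$, $n$, $b$ and $K$ be as in Theorem~\ref{thm:main}, and let $N\ge2$. Let $\mu$ be a Borel probability measure on $M_K^N$ whose support contains a closed ball of radius $nb/2$. Let $X^{(1)},X^{(2)},\dots$ be independent samples from $\mu^{\otimes n}$. Almost surely, for all large $s$ the equation
\[
p_n^F(\hat K_s,b)=\max_{j\le s}d_1(X^{(j)},b)/b
\]
has a unique solution $\hat K_s<(\pi/nb)^2$, and $\hat K_s\to K$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(b), the right-hand side is at most $p_n^F(K,b)$. Let $b_0<b$ and $\eps>0$. There is a polygon with birth at most $b_0$ and death $b_0P(Kb_0^2)$. Its perimeter is at most $2nb$, so a congruent copy lies in the support of $\mu$. All sufficiently close polygons have birth less than $b$ and death greater than $b_0P(Kb_0^2)-\eps$. They form a set of positive probability, so almost surely one of them is sampled. Letting $b_0\uparrow b$ and $\eps\downarrow0$ along sequences, Lemma~\ref{lem:polygon} and the continuity of $P$ show that the right-hand side converges to $p_n^F(K,b)$. Now apply Theorem~\ref{thm:main}(a).
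\end{proof}

\end{document}
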